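\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{assumption}{Assumption A.1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Wopt}{\mathcal{W}^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{An Area Law for Predetermined First-Order Methods\\
in Nonsmooth Composite Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A first-order method is \emph{predetermined} if its step sizes and coefficients are fixed before it sees the problem. We determine, up to absolute constants, which guarantees under error bound conditions one such method can give simultaneously for the convex problem $\min_x f(x)+g(Ax)$. We assume that a saddle point exists and that a bound on $\norm{A}$ is known, and we measure the distance to the saddle set at prescribed iteration counts. Each error bound and tolerance defines a Young diagram, and a family of guarantees is attainable exactly when the diagrams due by iteration $k$ have a union of area $\mathcal{O}(k)$. Necessity already holds on scalar linear equations. Sufficiency is realized by a restarted smoothing method. In particular, for nondecreasing $h\ge1$, one predetermined method can gain $\ell$ bits in $\mathcal{O}(\kappa\ell h(\ell))$ iterations for all $\ell$ and all condition numbers $\kappa$ if and only if $\sum_j1/(jh(j))<\infty$. One comparison of norms per restart removes the factor $h$. We also show that the restart proposed by Tran-Dinh, Fercoq and Cevher can diverge on a $2\times2$ linear system for every sufficiently large period, and we give a convergent modification.
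\end{abstract}

\section{Introduction}\label{sec:intro}
We study how much a first-order method whose parameters are all fixed in advance can achieve on the template
\begin{equation}\label{eq:primal}
P^\star:=\min_{x\in\R^n}\big\{P(x):=f(x)+g(Ax)\big\},
\end{equation}
where $f$ and $g$ are proper, closed and convex, and $A\in\R^{m\times n}$. We treat \eqref{eq:primal} and its dual together through the saddle function
\begin{equation}\label{eq:saddle}
\Lc(x,y):=f(x)+\ip{Ax,y}-g^*(y).
\end{equation}
The indicator $g=\delta_{\{c\}}$ gives the constrained problem $f^\star:=\min\{f(x)\mid Ax=c\}$.

Without further structure, primal-dual methods converge at the rate $\mathcal{O}(1/k)$ \cite{CP,Nes}. Error bounds permit faster rates. The optimal ones are usually reached by supplying the constants of the error bound, or by inferring them from tests on the iterates. Tran-Dinh, Fercoq and Cevher \cite{TFC} drew attention to the multitude of specialized variants and asked for heuristic-free methods. Their algorithm ASGARD has explicit parameter rules and the rate $\mathcal{O}(1/k)$. They observed that a periodic restart makes it much faster, and left open both the analysis of this restart and the design of restart conditions \cite[Section~5.4]{TFC}.

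ASGARD, its periodic restart, and the Chambolle--Pock method are all \emph{predetermined}: given a bound on $\norm{A}$, their coefficients do not depend on the data. Such methods compute no inner products and no objective values, which suits distributed computation. We answer the following question: ``Which guarantees under error bounds can a single predetermined method give at the same time?''

\subsection{Our approach}
The answer rests on three ingredients.

\textit{Diagrams:} Each halving of the error has its own condition number. We use these numbers as the row lengths of a Young diagram, whose area is, up to constants, the cost of a tuned method.

\textit{Conservation:} On a scalar linear equation, the error of a predetermined method is a polynomial in the coefficient. By Jensen's formula, the number of bits gained in $k$ iterations, integrated over the condition number, is $\mathcal{O}(k)$. All guarantees draw on this one budget.

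\textit{Restart:} If the dual estimates are averaged before a restart, an epoch of ASGARD never moves away from a saddle point. Epochs of different lengths can then be concatenated, and the budget can be spent row by row on any convex problem.

\subsection{Our contributions}
We assume throughout that a saddle point exists and that a bound on $\norm{A}$ is known.
\begin{itemize}
\item[(a)] (\textit{Theory}) We characterize, up to absolute constants, the families of deadlines that a predetermined method can meet (Theorem~\ref{th:area}). Consequently, whatever deadlines such a method meets on scalar linear equations, a restart schedule meets on all convex problems, up to an absolute factor (Corollary~\ref{co:complete}).
\item[(b)] (\textit{Algorithms and convergence theory}) Our restart converges for every sequence of periods $K\ge2$ (Theorem~\ref{th:safe}). The restart of \cite{TFC} can diverge for every period $K\ge60$ under the simplified parameter rule of that paper, and for every large period under its default rule (Theorem~\ref{th:diverge}). A simple restart test attains the tuned complexity for all diagrams at once, up to a constant (Theorem~\ref{th:test}).
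\item[(c)] (\textit{Special cases}) For an unknown condition number $\kappa$ and relative accuracy $\eps$, a predetermined method can attain $\mathcal{O}(\kappa\log\frac1\eps(\log\log\frac1\eps)^{1+\eta})$ iterations for each $\eta>0$, but not for $\eta=0$. One schedule is, among predetermined methods, of optimal order for all H\"olderian error bounds with exponent below one. The characterization extends to proximal-gradient methods.
\end{itemize}
Our lower bounds concern the iterate reported at a prescribed iteration count. They do not cover a data-dependent choice of the output, or subproblems that involve $A$. Condition numbers refer to one fixed primal-dual norm. We have not optimized the constants.

\subsection{Paper organization}
Section~\ref{sec:model} defines the model and states the conservation law. Section~\ref{sec:epoch} analyzes the averaged restart, and Section~\ref{sec:area} proves the characterization. Section~\ref{sec:special} treats special instances, and Section~\ref{sec:example} gives the divergent example. Section~\ref{sec:compare} discusses earlier work. Technical proofs are in the appendix.

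\section{Error bounds and predetermined methods}\label{sec:model}

\subsection{Basic notation and assumption}
All norms are Euclidean, and $w=(x,y)$. The operator
\[
\Tc(w):=\big(\partial f(x)+A^\top y\big)\times\big(\partial g^*(y)-Ax\big)
\]
is maximal monotone. Its zeros form the set $\Wopt$ of saddle points of \eqref{eq:saddle}, and we put $d(w):=\mathrm{dist}(w,\Wopt)$. By convexity, for $\bar w\in\mathrm{dom}f\times\mathrm{dom}\,g^*$,
\begin{equation}\label{eq:gap}
\Lc(\bar x,y)-\Lc(x,\bar y)\ge\ip{v,\bar w-w}\qquad\text{whenever }v\in\Tc(w).
\end{equation}

\begin{assumption}
The set $\Wopt$ is nonempty, and $\norm{A}\le1$.
\end{assumption}

This assumption is in force throughout. Its second part is a normalization: divide $\Lc$ by the known bound on $\norm{A}$. Given a starting point $w^0$, let $R_0:=d(w^0)$, and let $\Bc$ be the closed ball of radius $R_0$ around the saddle point nearest to $w^0$.

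\subsection{Condition numbers and diagrams}
The \emph{condition number at scale} $\delta>0$ is
\begin{equation}\label{eq:chi}
\chi(\delta):=\sup\big\{\delta/\norm{v}\ \big|\ w\in\Bc,\ d(w)>\delta,\ v\in\Tc(w)\big\},\qquad\sup\emptyset:=0.
\end{equation}
It is finite because $\Bc$ is compact and $\Tc$ has a closed graph. An error bound on $\Bc$ is an upper estimate of $\chi$. For instance, call a problem \emph{$\kappa$-regular} if $d(w)\le\kappa\norm{v}$ for all $w\in\Bc$ and $v\in\Tc(w)$. This is metric subregularity, and it gives $\chi\le\kappa$.

A \emph{shape} is a list $\lambda$ of integers $\lambda_1\ge\dots\ge\lambda_\ell\ge2$. Its \emph{diagram} is the set of integer pairs $(i,j)$ with $1\le j\le\ell$ and $1\le i\le\lambda_j$, and its area is $|\lambda|:=\sum_j\lambda_j$. A \emph{task} consists of a problem, a starting point, and a tolerance $\eps>0$. It \emph{has shape} $\lambda$ if
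\begin{equation}\label{eq:shape}
R_0\le2^\ell\eps\qquad\text{and}\qquad\chi(2^j\eps/3)\le\lambda_j\quad(1\le j\le\ell).
\end{equation}
Row $j$ thus governs the passage from distance $2^j\eps$ to $2^{j-1}\eps$. Every task has some shape. Regular problems give rectangles, and H\"olderian error bounds give geometrically decreasing rows.

\subsection{Predetermined methods and deadlines}
A \emph{predetermined method} keeps a list of primal vectors and a list of dual vectors, which initially contain $x^0$ and $y^0$. It extends them by the following operations:
\begin{itemize}
\item a linear combination of vectors from one list;
\item $\prox_{\tau f}$ of a primal vector, or $\prox_{\tau g^*}$ of a dual vector, with any $\tau>0$;
\item the product of a primal vector with $A$, or of a dual vector with $A^\top$.
\end{itemize}
Iteration $k$ consists of finitely many operations, of which at most one is a product with $A^\top$, and reports a pair $w^k$ from the lists. The operations, their coefficients, and the positions of the reported vectors are independent of the task. They may be random. Memory is not restricted.

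A \emph{deadline function} $N$ assigns a value in $[1,\infty]$ to every shape. A method \emph{meets} $N$ if $\E\,d(w^k)\le\eps$ for every shape $\lambda$, every task of that shape, and every $k\ge N(\lambda)$. We denote by $Y_N(k)$ the union of the diagrams of all shapes with $N(\lambda)\le k$, and by $|Y_N(k)|$ its cardinality.

\subsection{Test problems and a conservation law}
Our lower bounds use only the scalar equations $\sigma x=\sigma x^\star$, that is,
\begin{equation}\label{eq:test}
f=0,\qquad A=\sigma=(1+t^2)^{-1/2},\qquad g=\delta_{\{\sigma x^\star\}},\qquad w^0=0,
\end{equation}
with $t\ge0$ and $x^\star>0$. (A second coordinate with zero data makes $\norm{A}=1$, if desired.) The only saddle point is $(x^\star,0)$, and $\norm{\Tc(w)}=\sigma d(w)$. Hence the problem is $(1/\sigma)$-regular, and $\chi(\delta)=0$ for $\delta\ge R_0=x^\star$.

Here $\prox_{\tau f}$ is the identity and $\prox_{\tau g^*}(y)=y-\tau\sigma x^\star$. By induction, after at most $k$ products with $A^\top$, each dual vector has the form $\sigma q(\sigma^2)x^\star$ and each primal vector has the form $q(\sigma^2)x^\star$. In both cases $q$ is a polynomial of degree at most $k$ that is independent of the task, and $q(0)=0$ in the primal case. Therefore
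\begin{equation}\label{eq:poly}
d(w^k)\ge e_k(t)R_0,\qquad e_k(t):=\Big|p_k\Big(\frac1{1+t^2}\Big)\Big|,\qquad\deg p_k\le k,\quad p_k(0)=1.
\end{equation}
The next lemma is proved in Appendix~\ref{ap:jensen}.

\begin{lemma}\label{le:jensen}
Every predetermined method has the following properties.
\begin{itemize}
\item[(a)] If $b\ge0$ is bounded and measurable, and $\E\,e_k(t)\le\exp(-b(t))$ on $[0,T]$, then $\int_0^Tb(t)\,dt\le\pi k$.
\item[(b)] If the method is deterministic and $\sup_ke_k(t)<\infty$ for each $t$, then its asymptotic rate $r(t):=\liminf_k\big(-\frac1k\ln e_k(t)\big)$ satisfies $\int_0^\infty r(t)\,dt\le\pi$.
\end{itemize}
\end{lemma}

The constant $\pi$ is sharp: the iteration $x\leftarrow x-A^\top(Ax-c)$ has $r(t)=\ln(1+t^{-2})$, whose integral is $\pi$.

\section{The smoothed gap reduction method with averaged restart}\label{sec:epoch}

\subsection{The method}
An \emph{epoch} of length $K\ge2$ starts from a center $\dot w=(\dot x,\dot y)$. It sets $\bar x^0=\tilde x^0:=\dot x$ and $z^0:=\dot y$, and computes, for $k=1,\dots,K$,
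\begin{equation}\label{eq:epoch}
\left\{\begin{array}{ll}
\hat x^k&:=(1-\frac1k)\bar x^{k-1}+\frac1k\tilde x^{k-1},\\[0.5ex]
y^k&:=\prox_{kg^*}(\dot y+kA\hat x^k),\\[0.5ex]
\bar x^k&:=\prox_{f/k}(\hat x^k-\frac1kA^\top y^k),\\[0.5ex]
\tilde x^k&:=\tilde x^{k-1}+k(\bar x^k-\hat x^k),\\[0.5ex]
z^k&:=\prox_{kg^*}(\dot y+kA\bar x^k).
\end{array}\right.
\end{equation}
The first four lines are ASGARD with the Euclidean smoother and the simplified rule $\tau_{k-1}=\beta_k=1/k$ of \cite[Section~3.3]{TFC}. That rule is stated there for $g=\delta_{\{c\}}$, and we use it for every $g$. The restart of \cite{TFC} moves the center to $(\bar x^K,z^K)$. We move it instead to
\begin{equation}\label{eq:center}
\dot w^+:=\Big(\bar x^K,\frac1K\sum_{k=1}^Kz^k\Big)=\frac1K\sum_{k=1}^Ku^k,\qquad u^k:=(\tilde x^k,z^k).
\end{equation}
The second equality follows from $k\bar x^k=(k-1)\bar x^{k-1}+\tilde x^k$.

\paragraph{Per-iteration complexity}
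An iteration needs one proximal step of $f$, two of $g^*$, and the products $A^\top y^k$ and $A\bar x^k$. The vector $A\hat x^k$ is a combination of earlier products. The primal part of the new center is the last proximal point, as in \cite{TFC}.

\medskip
Put $\bar y^k:=\frac1k\sum_{i=1}^ky^i$ and $\bar w:=(\bar x^K,\bar y^K)$. The \emph{movement} of the epoch is the computable number $\Delta:=\norm{\dot w^+-\dot w}+\norm{\dot w^+-\bar w}$. The next two lemmas are proved in Appendices~\ref{ap:energy} and~\ref{ap:halve}.

\begin{lemma}\label{le:energy}
For $1\le k\le K$ and $w\in\mathrm{dom}f\times\mathrm{dom}\,g^*$,
\begin{equation}\label{eq:energy}
2k\big[\Lc(\bar x^k,y)-\Lc(x,\bar y^k)\big]+\norm{u^k-w}^2+\sum_{i=1}^k\norm{y^i-z^{i-1}}^2\le\norm{\dot w-w}^2.
\end{equation}
Moreover, for every $w^\star\in\Wopt$,
\begin{equation}\label{eq:fejer}
\norm{\dot w^+-w^\star}\le\norm{\dot w-w^\star},\qquad
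\norm{\dot w^+-\bar w}\le\Big(\frac1{\sqrt K}+\frac2K\Big)d(\dot w),\qquad
\Delta\le4d(\dot w).
\end{equation}
\end{lemma}

In particular, along any sequence of epochs started at $w^0$, the centers stay in $\Bc$ and their distance to $\Wopt$ never increases.

\begin{lemma}\label{le:halve}
Let $\dot w\in\Bc$, $r>0$ and $\kappa\ge\max\{1,\chi(r/3)\}$. Then $d(\dot w^+)\le r/2$ under either of the following conditions:
\begin{itemize}
\item[(a)] $d(\dot w)\le r$ and $K\ge200\kappa$;
\item[(b)] $12\Delta<r\min\{1,K/\kappa\}$.
\end{itemize}
\end{lemma}

\subsection{Convergence analysis}
The averaged restart is safe without any error bound.

\begin{theorem}\label{th:safe}
For every infinite sequence of epochs of lengths at least $2$, the centers converge to a saddle point. Let $(x^\star,y^\star)$ be the center of $\Bc$. At the end of any epoch of length $K$,
\begin{equation}\label{eq:sublinear}
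\left\{\begin{array}{ll}
P(\bar x^K)-P^\star\le\dfrac{(R_0+2D)^2}{2K}&\text{if $g$ is $D$-Lipschitz},\\[2ex]
\norm{A\bar x^K-c}\le\dfrac{2R_0}K,\quad|f(\bar x^K)-f^\star|\le\dfrac{R_0^2+4R_0\norm{y^\star}}{2K}&\text{if }g=\delta_{\{c\}}.
\end{array}\right.
\end{equation}
\end{theorem}

\begin{proof}
Convergence is proved in Appendix~\ref{ap:safe}. If $g$ is $D$-Lipschitz, then $\mathrm{dom}\,g^*$ has diameter at most $2D$. Take $w=(x^\star,y)$ in \eqref{eq:energy}, use $\Lc(x^\star,\bar y^K)\le P^\star$, and maximize over $y$. If $g=\delta_{\{c\}}$, take $w=(x^\star,y^\star)$. This gives $K\norm{A\bar x^K-c}=\norm{z^K-\dot y}\le2R_0$ and $0\le f(\bar x^K)-f^\star+\ip{y^\star,A\bar x^K-c}\le R_0^2/(2K)$.
\end{proof}

\section{The area law}\label{sec:area}

\subsection{The primal-dual algorithmic template}
Algorithm~\ref{alg:main} turns a deadline function into a restart schedule. It is deterministic and predetermined. Within a stage it works through the rows from the shortest to the longest, which is the order in which a task needs them.

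\begin{algorithm}[ht]
\caption{(\textit{ASGARD with scheduled averaged restart})}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Fix $N$ such that every $Y_N(k)$ is finite. Set $\dot w:=w^0$, and report $w^0$ until the first stage ends.
\For{stages $s=0,1,2,\dots$}
\State Let $\nu_1\ge\dots\ge\nu_J$ be the row lengths of $Y_N(2^s)$, with $J=0$ if it is empty.
\State Run epochs of lengths $200\nu_J,\dots,200\nu_1$, and then one of length $2^{s+1}$, updating the center by \eqref{eq:center} after each epoch.
\State Report the resulting center until the next stage ends.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis and optimality}
The following theorem is our main result.

\begin{theorem}\label{th:area}
Let $N$ be a deadline function.
\begin{itemize}
\item[(a)] If a predetermined method, possibly randomized, meets $N$ on the test problems \eqref{eq:test}, then $|Y_N(k)|\le13k$ for all integers $k\ge1$.
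\item[(b)] If $|Y_N(k)|\le Mk$ for some $M\ge1$ and all integers $k\ge1$, then Algorithm~\ref{alg:main} meets $808MN$ on all problems satisfying Assumption~A.1. Moreover, its primal output at any iteration $k\ge202M$ obeys the bounds \eqref{eq:sublinear} with $k/(404M)$ in place of $K$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $k$ and finitely many shapes with $N(\lambda)\le k$. Let $\nu_1\ge\dots\ge\nu_J\ge2$ be the row lengths of the union of their diagrams, and put $t_j:=(\nu_j^2-1)^{1/2}\ge\frac{\sqrt3}2\nu_j$. Given $j$, choose one of these shapes with $\lambda_j=\nu_j$. Consider \eqref{eq:test} with $t\le t_j$, $x^\star=1$ and $\eps=3\cdot2^{-j-1}$.

This task has shape $\lambda$. Indeed, $R_0\le2^j\eps\le2^\ell\eps$. For $i\le j$ we have $\chi\le1/\sigma\le\lambda_j\le\lambda_i$. For $i>j$ we have $2^i\eps/3\ge R_0$, so $\chi(2^i\eps/3)=0$. Hence \eqref{eq:poly} gives $\E\,e_k(t)\le\eps\le(3/4)^j$.

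Apply Lemma~\ref{le:jensen}(a) on $[0,t_1]$ with $b(t):=\ln(4/3)\cdot\#\{j\mid t\le t_j\}$. We obtain
\[
\frac{\sqrt3}2\ln\frac43\,\sum_j\nu_j\le\ln\frac43\,\sum_jt_j\le\pi k,
\]
so $\sum_j\nu_j\le13k$. Since the finite family was arbitrary, $|Y_N(k)|\le13k$.

(b) Stage $s$ takes at most $202M2^s$ iterations, so it ends before iteration $404M2^s$. Consider a task of shape $\lambda$ with $N(\lambda)<\infty$, and choose $s$ with $N(\lambda)\le2^s<2N(\lambda)$. In stage $s$ we have $J\ge\ell$, and $\nu_j\ge\lambda_j$ for $j\le\ell$.

Before the epoch of row $\ell$, the center satisfies $d(\dot w)\le R_0\le2^\ell\eps$. By \eqref{eq:shape} and Lemma~\ref{le:halve}(a), the epoch of row $j\le\ell$ improves the bound $2^j\eps$ to $2^{j-1}\eps$. Thus $d(\dot w)\le\eps$ after the epoch of row $1$, and this persists by \eqref{eq:fejer}. The stage ends before iteration $808MN(\lambda)$.

Finally, let $s$ be the last stage completed by iteration $k\ge202M$. The output comes from an epoch of length $K=2^{s+1}$, and $k<404M2^{s+1}$. Theorem~\ref{th:safe} applies.
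\end{proof}

For a single shape, the proof shows that the best deadline lies between $|\lambda|/13$ (up to rounding) and $200|\lambda|$. For several shapes, work can be shared to the extent that their diagrams overlap, and no further. Combining the two parts with $M=13$ shows that restarting is a complete design principle in this model.

\begin{corollary}\label{co:complete}
If any predetermined method meets $N$ on the scalar equations \eqref{eq:test}, then Algorithm~\ref{alg:main} meets $10504\,N$ on all problems satisfying Assumption~A.1.
\end{corollary}

\section{Special instances of the area law}\label{sec:special}

\subsection{Linear convergence with an unknown condition number}
Let $N(\kappa,\ell)\ge1$ be defined for integers $\kappa\ge2$ and $\ell\ge1$, and be nondecreasing in each argument. Call it \emph{attainable} if there are a predetermined method and a constant $C$ such that, for all $\kappa$ and $\ell$,
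\[
\E\,d(w^k)\le2^{-\ell}R_0\quad\text{on every $\kappa$-regular problem, whenever }k\ge CN(\kappa,\ell).
\]

\begin{corollary}\label{co:linear}
$N$ is attainable if and only if $\#\{(\kappa,\ell)\mid N(\kappa,\ell)\le k\}=\mathcal{O}(k)$. In particular, for nondecreasing $h\ge1$, each of the bounds
\[
\kappa\ell\,h(\min\{\kappa,\ell\}),\qquad\kappa\ell\,h(\ell),\qquad\kappa\ell\,h(\kappa)
\]
is attainable if and only if $S:=\sum_{j\ge1}1/(jh(j))$ is finite.
\end{corollary}

\begin{proof}
Assign the deadline $N(\kappa,\ell)$ to the rectangle with $\ell$ rows of length $\kappa$, and $\infty$ to all other shapes. By monotonicity, $Y_N(k)$ consists of the counted pairs and a first column, which at most doubles their number. Theorem~\ref{th:area}(b) gives sufficiency. For a rectangle, the proof of Theorem~\ref{th:area}(a) uses only $\kappa$-regular test problems with $\eps\ge2^{-\ell}R_0$. This gives necessity.

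If $S<\infty$, then for each $j$ there are at most $2k/(jh(j))$ pairs with $\min\{\kappa,\ell\}=j$ and $\kappa\ell h(j)\le k$. So the first bound is attainable, and hence so are the two larger ones. Conversely, for the second bound each fixed row $j$ contributes $k/(jh(j))-\mathcal{O}(1)$ pairs. For the third bound the same holds for each column $j\ge2$. If $S=\infty$, the count is therefore not $\mathcal{O}(k)$ for any of the three bounds.
\end{proof}

The tuned complexity $\kappa\ell$ is unattainable because a hyperbola encloses about $k\ln k$ lattice points. The factor $h(j)=\ln^{1+\eta}(e+j)$ suffices for $\eta>0$ and fails for $\eta=0$. Long transients do not help either. By Lemma~\ref{le:jensen}(b), no deterministic predetermined method satisfies $d(w^k)\le C_\sigma\exp(-\gamma\sigma k)R_0$ on all test problems with a fixed $\gamma>0$, however large the constants $C_\sigma$ are.

\subsection{One schedule for all H\"olderian error bounds}
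Fix $\eta>0$, let $h(j):=\ln^{1+\eta}(e+j)$, and define
\[
N_\star(\lambda):=\max_j\ j\lambda_j\,h(\min\{j,\lambda_j\}).
\]
The rows of stage $s$ are then the numbers $\nu_j=\max\{i\mid ij\,h(\min\{i,j\})\le2^s\}$ that are at least $2$. The count above gives $|Y_{N_\star}(k)|\le2Sk$. This schedule therefore has the $\mathcal{O}(1/k)$ guarantees of Theorem~\ref{th:area}(b) and attains the first bound of Corollary~\ref{co:linear}. In the sublinear regimes it loses no logarithmic factor.

\begin{corollary}\label{co:holder}
Let $\alpha>0$, $\kappa\ge2$, $R>0$, and $\eps=2^{-\ell}R$ with an integer $\ell\ge1$. Consider the tasks with $R_0\le R$ and
\[
(d(w)/R)^{1+\alpha}\le\kappa\norm{v}/R\qquad\text{for all }w\in\Bc,\ v\in\Tc(w).
\]
Algorithm~\ref{alg:main} with $N_\star$ achieves $d(w^k)\le\eps$ for all $k\ge C_{\alpha,\eta}\,\kappa(R/\eps)^\alpha$. Every predetermined method needs $k\ge c_\alpha\kappa(R/\eps)^\alpha$ to guarantee this, with $c_\alpha>0$, even if it is tuned to $\alpha,\kappa,R$ and $\eps$.
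\end{corollary}

\begin{proof}
The error bound gives $\chi(\delta)\le\kappa(R/\delta)^\alpha$. So the tasks have shape $\lambda_j=\lceil\kappa(3\cdot2^{\ell-j})^\alpha\rceil$, and $N_\star(\lambda)\le2\cdot3^\alpha\kappa2^{\alpha\ell}\sup_jjh(j)2^{-\alpha j}$. Apply Theorem~\ref{th:area}(b). Conversely, \eqref{eq:test} belongs to the class if $x^\star=2\eps$ and $1/\sigma\le\Lambda:=\kappa(R/(2\eps))^\alpha$. Lemma~\ref{le:jensen}(a) with $b=\ln2$ gives $\pi k\ge(\Lambda^2-1)^{1/2}\ln2$, where $\Lambda\ge2$.
\end{proof}

\subsection{Extension to proximal-gradient methods}
Let $F=f+\psi$ have a minimizer, where $\psi$ is convex with a $1$-Lipschitz gradient. A predetermined method now uses linear combinations, proximal steps of $f$, and at most one gradient of $\psi$ per iteration. Define $d$ and $\Bc$ through the set of minimizers, and replace \eqref{eq:chi} by
\[
\chi(\delta):=\sup\big\{\delta/\sqrt{2(F(x)-F^\star)}\ \big|\ x\in\Bc,\ d(x)>\delta\big\}.
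\]

\begin{proposition}\label{pr:smooth}
In this setting Theorem~\ref{th:area} holds with the test problems $f=0$, $\psi(x)=\frac{\sigma^2}2(x-x^\star)^2$, $x^0=0$, with epochs of FISTA \cite{BT}, and with $F(x^K)-F^\star\le2R_0^2/K^2$ in place of \eqref{eq:sublinear}. Corollary~\ref{co:linear} holds with $\kappa^{-2}$-strongly convex problems in place of $\kappa$-regular ones.
\end{proposition}

\begin{proof}
The test problems are $\sigma^2$-strongly convex and have $\chi\le1/\sigma$, with $\chi(\delta)=0$ for $\delta\ge R_0$. They satisfy \eqref{eq:poly} by the same induction. For every minimizer $x^\star$, FISTA with unit step satisfies
\[
F(x^K)-F^\star\le\frac{2\norm{x^0-x^\star}^2}{(K+1)^2},\qquad\norm{x^K-x^\star}\le\norm{x^0-x^\star};
\]
see \cite{BT,FQ19}. Suppose that an epoch starts in $\Bc$ at distance at most $r$, and that $\chi(r/3)\le\kappa$. If $d(x^K)>r/3$, then $r/(3\kappa)\le2r/(K+1)$. Hence Lemma~\ref{le:halve}(a) holds as soon as $K\ge6\kappa$. The proofs of Theorem~\ref{th:area} and Corollary~\ref{co:linear} use nothing else.
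\end{proof}

\subsection{Restarting with a test}
A little feedback replaces the area of the union by the area of the task's own diagram. A \emph{run} is a sequence of epochs of a common length $K$, with movements $\Delta_0,\Delta_1,\dots$. Start with $K=2$. End the run after the first epoch $q\ge2$ that violates
\begin{equation}\label{eq:rule}
\Delta_q\le2^{4-q}(\Delta_0+\Delta_1),
\end{equation}
and start a new run with length $2K$ from the current center. Always report the current center. Note that \eqref{eq:rule} is automatic for $q\le1$.

\begin{theorem}\label{th:test}
There is an absolute constant $C$ such that this method meets $N(\lambda)=C|\lambda|$ for all shapes simultaneously.
\end{theorem}

The proof is in Appendix~\ref{ap:test}. By Corollary~\ref{co:linear}, no predetermined method has this property.

\section{A divergent example for the original restart}\label{sec:example}
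The restart of \cite[Section~5.4]{TFC} takes the last primal iterate and the last dual estimate as the new center. Several experiments there use the period $100$. We consider this restart with the Euclidean smoother and any $\beta_1>0$.

\begin{theorem}\label{th:diverge}
Let $f=0$, $g=\delta_{\{0\}}$ and $A=\mathrm{diag}(1,\sin\frac{7\pi}{6K})$, and restart ASGARD every $K$ iterations as in \cite{TFC}. Under the simplified parameter rule with $K\ge60$, the feasibility gap at the restart points grows geometrically for all starting pairs outside a hyperplane. The same holds under the default cubic rule for all sufficiently large $K$.
\end{theorem}

\begin{proof}
We treat the simplified rule here and the cubic rule in Appendix~\ref{ap:cubic}. Replacing $y$ by $\beta_1y$, we may assume $\beta_1=1$. The coordinates decouple, and we follow the second one. Put $\phi:=7\pi/6$, $\theta:=\phi/K$ and $\sigma:=\sin\theta$. Then \eqref{eq:epoch} becomes
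\begin{equation}\label{eq:rotation}
\tilde x^k=(1-\sigma^2)\tilde x^{k-1}-\sigma z^{k-1},\qquad z^k=z^{k-1}+\sigma\tilde x^k.
\end{equation}
Each step multiplies the complex number $\tilde x\cos\theta+\mathrm{i}z$ by $e^{\mathrm{i}\theta}\cos\theta$. With $\rho:=\cos^K\theta$, the new center is therefore given by
\[
z^K=\rho(\dot x\cos\theta\sin\phi+\dot y\cos\phi),\qquad\bar x^K=\frac{z^K-\dot y}{K\sigma}.
\]
This linear map has determinant $\rho\sin\phi\cot\theta/K$, and its trace exceeds the determinant by $\rho\cos\phi$. Its characteristic polynomial at $-1$ thus equals
\begin{equation}\label{eq:char}
1-\rho\Big(\frac{\sqrt3}2+\frac{\cot\theta}K\Big).
\end{equation}
For $K\ge60$ we have $\rho\ge1-\phi^2/(2K)\ge0.888$ and $\cot\theta/K\ge\cos\theta/\phi\ge0.272$. Since $0.888\,(0.866+0.272)>1$, the value \eqref{eq:char} is negative. Hence there is a simple real eigenvalue below $-1$. Its eigenvector has a nonzero primal component, because the image of $(0,1)$ has one. The claim follows.
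\end{proof}

The estimate \eqref{eq:energy} explains the failure. It controls each pair $(\tilde x^k,z^k)$, whereas $(\bar x^K,z^K)$ combines the average of the first components with the last of the second.

\section{A comparison with existing results}\label{sec:compare}
We now relate our results to the closest earlier work and identify the ideas that we borrow.

\paragraph{Smoothing and dual center updates}
The iteration in \eqref{eq:epoch} and the idea of moving the dual center are from \cite{TFC}, which builds on Nesterov's smoothing \cite{Nes}. Gap estimates for ASGARD with an averaged dual sequence appear in \cite{TD}. Lemma~\ref{le:energy} follows this line of analysis and retains the distance terms. The double-loop method of \cite{TAFC} moves the dual center between loops of growing length. Theorem~\ref{th:safe} allows arbitrary lengths.

\paragraph{Restarts that use constants or tests}
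Restarting under growth conditions goes back to \cite{NN}. Unknown constants can be handled by grid search \cite{RdA}, by parallel copies that exchange objective values \cite{RG}, or by doubling after a failed test \cite{FQ19}. Wu and Grimmer \cite{WG} give a parameter-free scheme without logarithmic overhead in sublinear regimes. Restarting primal-dual methods at averaged iterates is analyzed in \cite{AHLL,Fer}, and \cite{AHLL} obtains the tuned linear rate with a test. Theorem~\ref{th:test} combines these averaging and doubling ideas. Its role here is to separate the two classes of methods within one model.

\paragraph{Predetermined schedules}
The closest upper bound is due to Fercoq and Qu \cite{FQ20}, for accelerated coordinate descent under quadratic growth. Their schedule resembles the universal sequence of Luby, Sinclair and Zuckerman \cite{LSZ}. In our notation it costs $\mathcal{O}(\kappa\ell\log(\kappa\ell))$. Corollary~\ref{co:linear} shows that the overhead can be made independent of $\kappa$, or of $\ell$, and identifies all attainable trade-offs. The preprint \cite{Halpern} compares adaptive and preset periods for a restarted Halpern method, and notes that preset schedules gain from letting periods decrease. Theorem~\ref{th:area}(a) is not limited to restart schemes.

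\paragraph{Polynomial lower bounds}
The polynomial method is classical \cite{Nem}. Lemma~\ref{le:jensen} is an application of Jensen's formula, akin to Bode's sensitivity integral \cite{Bode}. Integral criteria of this kind govern fast decreasing polynomials \cite{IT}, and we claim no novelty for that principle. Our contribution is that this scalar obstruction is the only one, up to constants, for nonsmooth convex problems and for every family of shapes. Arjevani and Shamir \cite{AS} study predetermined gradient methods under the name \emph{oblivious}. They state a lower bound linear in $1/\mu$ when the strong convexity modulus $\mu$ is not given. Read as a statement about iteration counts up to constants, that bound is incompatible with \cite{FQ20} and with Proposition~\ref{pr:smooth}, which gives the exact restriction.

\appendix
\section{Proofs of the technical results}

\subsection{The proof of Lemma~\ref{le:jensen}: The conservation law}\label{ap:jensen}
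Fix $T>0$. Write $\mathcal{M}[\varphi]:=\frac1\pi\int_0^\pi\varphi(T\cos\vartheta)\,d\vartheta$, extending functions on $[0,T]$ evenly. For such a function $\varphi\ge0$,
\begin{equation}\label{eq:mean}
\mathcal{M}[\varphi]=\frac2\pi\int_0^T\frac{\varphi(t)\,dt}{\sqrt{T^2-t^2}}\ge\frac2{\pi T}\int_0^T\varphi(t)\,dt.
\end{equation}
Any $a\in\mathbb{C}$ can be written as $a=\frac T2(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$. Then
\[
|T\cos\vartheta-a|=\tfrac T2|\zeta|\,|1-e^{\mathrm{i}\vartheta}/\zeta|\,|1-e^{-\mathrm{i}\vartheta}/\zeta|,
\]
and Jensen's formula gives $\mathcal{M}[\ln|t-a|]=\ln(T/2)+\ln|\zeta|\ge\ln(T/2)$. For $a=\pm\mathrm{i}$ we have $\ln|\zeta|=\mathrm{arsinh}(1/T)\le1/T$.

Since $p_k(0)=1$, the function $p_k(1/(1+t^2))$ is a product of at most $k$ factors of the form $\frac{(t-a)(t+a)}{(t-\mathrm{i})(t+\mathrm{i})}$. Hence, for every realization of the method,
\begin{equation}\label{eq:logmean}
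\mathcal{M}[\ln e_k]\ge-2k/T.
\end{equation}

(a) We have $\ln e_k\le-b+e_k\exp(b)-1$. Apply $\mathcal{M}$, use \eqref{eq:logmean}, and take expectations. Tonelli's theorem gives $\mathcal{M}[b]\le2k/T$, and \eqref{eq:mean} concludes.

(b) By Baire's theorem, the polynomials $p_k$ are uniformly bounded on some subinterval of $(0,1]$. Chebyshev's bound on the growth of a polynomial outside an interval then gives $|p_k|\le C^k$ on $[0,1]$ for all $k\ge1$. So the functions $-\frac1k\ln e_k$ are uniformly bounded below. Fatou's lemma and \eqref{eq:logmean} yield $\mathcal{M}[r]\le2/T$. Since $r\ge0$, we can apply \eqref{eq:mean} and let $T\to\infty$. \qed

\subsection{The proof of Lemma~\ref{le:energy}: The estimate for one epoch}\label{ap:energy}
For $k\ge1$, let $V_k:=\max_y\{k\Lc(\bar x^k,y)-\frac12\norm{y-\dot y}^2\}$. The maximizer is $z^k$, so strong concavity gives
\begin{equation}\label{eq:concave}
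k\Lc(\bar x^k,y)-\tfrac12\norm{y-\dot y}^2\le V_k-\tfrac12\norm{y-z^k}^2.
\end{equation}
This also holds for $k=0$, with $V_0:=0$ and the first term omitted.

The convex function $x\mapsto\max_y\{\ip{Ax,y}-g^*(y)-\frac1{2k}\norm{y-\dot y}^2\}$ has a $k$-Lipschitz gradient, which equals $A^\top y^k$ at $\hat x^k$. The point $\bar x^k$ is a proximal-gradient step for the sum of this function and $f$. The descent lemma and the optimality of $\bar x^k$ give, for all $x'$,
\[
\frac{V_k}k\le\Lc(x',y^k)-\frac1{2k}\norm{y^k-\dot y}^2+\frac k2\big(\norm{x'-\hat x^k}^2-\norm{x'-\bar x^k}^2\big).
\]
Choose $x':=(1-\frac1k)\bar x^{k-1}+\frac1kx$. Then $k(x'-\hat x^k)=x-\tilde x^{k-1}$ and $k(x'-\bar x^k)=x-\tilde x^k$. Multiply by $k$, use the convexity of $f$, and apply \eqref{eq:concave} with index $k-1$ and $y=y^k$:
\[
V_k\le V_{k-1}+\Lc(x,y^k)-\tfrac12\norm{y^k-z^{k-1}}^2+\tfrac12\norm{x-\tilde x^{k-1}}^2-\tfrac12\norm{x-\tilde x^k}^2.
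\]
Sum these inequalities, use the concavity of $\Lc(x,\cdot)$, and bound $V_k$ from below by \eqref{eq:concave}. This proves \eqref{eq:energy}.

For $w=w^\star\in\Wopt$, the bracket in \eqref{eq:energy} is nonnegative. Thus $\norm{u^k-w^\star}\le\norm{\dot w-w^\star}$, and \eqref{eq:center} gives the first part of \eqref{eq:fejer}. Taking the saddle point nearest to $\dot w$, we also get
\[
\sum_{k=1}^K\norm{y^k-z^{k-1}}^2\le d(\dot w)^2,\qquad\norm{z^K-z^0}\le2d(\dot w),\qquad\norm{\dot w^+-\dot w}\le2d(\dot w).
\]
The vector $K(\dot w^+-\bar w)$ has primal part zero and dual part $\sum_k(z^{k-1}-y^k)+z^K-z^0$. The Cauchy--Schwarz inequality gives the second part of \eqref{eq:fejer}. The third follows because $K\ge2$. \qed

\subsection{The proof of Lemma~\ref{le:halve}: Halving the distance}\label{ap:halve}
For $\tau>0$, let $w':=(I+\tau\Tc)^{-1}\dot w^+$ and $v:=(\dot w^+-w')/\tau\in\Tc(w')$. This point is used only in the analysis. The resolvent is nonexpansive and fixes $\Wopt$. With \eqref{eq:fejer}, this gives $w'\in\Bc$ and $\norm{w'-\dot w}\le2d(\dot w)$.

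Put $a:=\norm{\dot w^+-w'}$ and $\xi:=\norm{\dot w^+-\bar w}$. By \eqref{eq:gap} and \eqref{eq:energy} at $w=w'$,
\[
\frac{a^2-a\xi}\tau\le\ip{v,\bar w-w'}\le\frac{\norm{w'-\dot w}^2}{2K},
\qquad\text{so}\qquad
a\le\xi+\sqrt{\frac\tau{2K}}\,\norm{w'-\dot w}.
\]
It suffices to find $\tau$ such that $a<r/6$ and $\norm{v}<r/(3\kappa)$. Indeed, \eqref{eq:chi} then forces $d(w')\le r/3$, so that $d(\dot w^+)\le r/2$.

In case (a), take $\tau=\kappa/2$. Then
\[
a\le r\Big(\frac1{\sqrt K}+\frac2K+\sqrt{\frac\kappa K}\Big)\le r\Big(\frac2{\sqrt{200}}+\frac1{100}\Big)<\frac r6,
\]
and $\norm{v}=2a/\kappa<r/(3\kappa)$.

In case (b), take $\tau=K/2$. Since $\norm{w'-\dot w}\le a+\Delta-\xi$, we get $a\le\Delta+\xi\le2\Delta<r/6$, and $\norm{v}\le4\Delta/K<r/(3\kappa)$. \qed

\subsection{The proof of Theorem~\ref{th:safe}: Convergence of the centers}\label{ap:safe}
By \eqref{eq:fejer}, it suffices to show that one cluster point of the centers is a saddle point. Their distances to $\Wopt$ decrease to a limit $d_\infty$.

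Suppose first that the lengths are unbounded. If $d_\infty>0$, apply Lemma~\ref{le:halve}(a) with $r=\frac32d_\infty$ to a sufficiently late and long epoch. This gives a distance below $d_\infty$, a contradiction. So $d_\infty=0$.

Now let the lengths be bounded. Average \eqref{eq:energy} over $k$ at a saddle point $w^\star$:
\[
\norm{\dot w^+-w^\star}^2+\frac1K\sum_{k=1}^K\norm{u^k-\dot w^+}^2+\norm{y^1-\dot y}^2+\frac12\norm{y^2-z^1}^2\le\norm{\dot w-w^\star}^2.
\]
Hence $y^1-\dot y$, $y^2-z^1$, $u^1-\dot w^+$ and $u^2-\dot w^+$ tend to zero along the epochs. Let $(x,y)$ be a cluster point. Along epochs with $\dot w\to(x,y)$, the definition of $y^1$ gives $y=\prox_{g^*}(y+Ax)$. Along epochs with $\dot w^+\to(x,y)$, we have $\hat x^2=\tilde x^1\to x$, $\bar x^2=\frac12(\tilde x^1+\tilde x^2)\to x$ and $y^2\to y$. So $x=\prox_{f/2}(x-\frac12A^\top y)$. These two identities say that $0\in\Tc(x,y)$. \qed

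\subsection{The proof of Theorem~\ref{th:test}: The restart test}\label{ap:test}
Fix a task of shape $\lambda$. An epoch has \emph{level} $j\in\{1,\dots,\ell\}$ if its initial center satisfies $2^{j-1}\eps<d(\dot w)\le2^j\eps$. Levels never increase. Once $d(\dot w)\le\eps$, this persists, so it suffices to bound the total length of the epochs that have a level.

\emph{Step 1: an epoch of level $i$ has length $K<400\lambda_i$.}
Otherwise $K>2$, and the preceding run had length $K/2\ge200\lambda_i$. All its epochs had levels at least $i$, so each lowered the level by Lemma~\ref{le:halve}(a). Let $j$ be the level at which that run began. Its first two epochs reduced the distance from more than $2^{j-1}\eps$ to at most $2^{j-2}\eps$. Hence $\Delta_0+\Delta_1>2^{j-2}\eps$. By \eqref{eq:fejer}, $\Delta_q\le4\cdot2^{j-q}\eps$ for each of its epochs. So \eqref{eq:rule} was never violated and the run did not end, a contradiction.

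\emph{Step 2: the number of epochs in a run.}
Consider a run with length $K$ that begins at level $j$, and suppose that its epoch $q\ge1$ has level $i$. Epoch $q-1$ satisfied \eqref{eq:rule}, and $\Delta_0+\Delta_1\le8\cdot2^j\eps$. Thus $\Delta_{q-1}\le2^{8+j-q}\eps$. That epoch ended at a distance above $2^{i-1}\eps$, so Lemma~\ref{le:halve}(b) forces
\[
12\cdot2^{8+j-q}\eps\ge2^i\eps\min\{1,K/\lambda_i\}.
\]
Consequently the run has at most $13+(j-i)+\log_2\max\{1,\lambda_1/K\}$ epochs with a level, where $i$ is now the level of the last of them.

\emph{Step 3: summation.}
By Step~1, $K(j-i)\le400\sum_{i<p\le j}\lambda_p$. The intervals $(i,j]$ of different runs are disjoint, so these terms total at most $400|\lambda|$. The remaining terms $K(13+\log_2\max\{1,\lambda_1/K\})$ are summed over distinct powers of two below $400\lambda_1$. They total $\mathcal{O}(\lambda_1)$. \qed

\subsection{The proof of Theorem~\ref{th:diverge}: The cubic rule}\label{ap:cubic}
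In the indexing of \cite{TFC}, the second coordinate obeys
\[
\hat x^k=(1-\tau_k)\bar x^k+\tau_k\tilde x^k,\quad
\bar x^{k+1}=(1-\sigma^2)\hat x^k-\beta_{k+1}\sigma\dot y,\quad
\tilde x^{k+1}=\tilde x^k+\frac{\bar x^{k+1}-\hat x^k}{\tau_k}.
\]
Here $\tau_0=1$, and for $k\ge1$ we have $\tau_k^2(1+\tau_k)=\tau_{k-1}^2(1-\tau_k)$ and $\beta_{k+1}=\beta_k/(1+\tau_k)$. By \cite[Lemma~3.1]{TFC}, $\tau_k\le2/(k+2)$. The recursion then gives $1/\tau_k-1/\tau_{k-1}\to1$, so $k\tau_k\to1$.

Put $q_k:=(1-\tau_k^2)^{1/2}$ and $b_k:=\beta_{k+1}/\tau_k$. For $k\ge1$ we have $1-q_k=\mathcal{O}(k^{-2})$ and $b_k=b_{k-1}/q_k$. Hence $b_k=b+\mathcal{O}(1/k)$ for some $b>0$. With $s_0:=0$ and $s_k:=\bar x^k/\tau_{k-1}$, the iteration reads
\[
\tilde x^{k+1}=(1-\sigma^2)\tilde x^k-\sigma(b_k\dot y+\sigma q_ks_k),\qquad s_{k+1}=q_ks_k+\tilde x^{k+1}.
\]
Let $z^k:=b\dot y+\sigma s_k$ and $X:=\max_{k\le K}|\tilde x^k|$, so that $|s_k|\le kX$. The pair $(\tilde x^k,z^k)$ satisfies \eqref{eq:rotation} up to an error $\mathcal{O}(\sigma(X+|\dot y|)/k)$ in step $k$. The recursion \eqref{eq:rotation} is nonexpansive in the norm $|\tilde x\cos\theta+\mathrm{i}z|$. So the accumulated error is $\mathcal{O}((X+|\dot y|)\ln K/K)$. For large $K$ this also gives $X=\mathcal{O}(|\dot x|+|\dot y|)$.

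The new center is $\bar x^K=\tau_{K-1}(z^K-z^0)/\sigma$ and $\dot y^+=\dot y+\sigma\bar x^K/\beta_K$. Thus $b\dot y^+=z^0+(b/b_{K-1})(z^K-z^0)$. In the coordinates $(\dot x,b\dot y)$, the restart matrix therefore has the same limit, as $K\to\infty$, as under the simplified rule. By \eqref{eq:char}, its characteristic polynomial at $-1$ tends to $1-\frac{\sqrt3}2-\frac6{7\pi}<0$. The primal component of the image of $(0,1)$ tends to $(\cos\phi-1)/\phi\ne0$. We conclude as before. \qed

\end{document}
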